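\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{A Short Regret Analysis of Thompson Sampling for Combinatorial
Semi-bandits with Sleeping Arms and Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit TSCSF-B, the Thompson sampling algorithm of Huang, Xu, Hu, Wang and
Pan for combinatorial sleeping bandits with long-term fairness constraints. We
give a short proof that its time-averaged regret is at most
$\frac{N}{2\eta}+\frac{4w_{\max}\sqrt{mNT\ln T}}{T}$ for every horizon $T>1$.
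Here at most $m$ of $N$ arms are pulled per round, $w_{\max}$ is the largest arm
weight, and $\eta$ is the fairness parameter. This is their main theorem, with
the same leading constant and without its additive term $2.51w_{\max}N/T$. The
proof compares each arm with the $m$-th largest sampled score. Its main step is a
bound on the expected odds of a beta posterior, which follows from log-concavity
and one geometric series. The argument also avoids two invalid steps in the
original proof.
\end{abstract}

\section{Introduction}

This paper concerns the combinatorial sleeping multi-armed bandit problem with
long-term fairness constraints (CSMAB-F)~\cite{li}. In each round, an agent sees
which of $N$ arms are available, pulls at most $m$ of them, and observes their
rewards. It seeks a large total reward, but must also give every arm a prescribed
share of the rounds in the long run.

Li, Liu and Ji~\cite{li} solved this problem by combining virtual queues with
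\emph{upper confidence bounds (UCB)}. Huang et al.~\cite{huang} replaced the
confidence bounds by \emph{Thompson sampling (TS)} and called the resulting
algorithm TSCSF-B. Their main theorem~\cite[Theorem~2]{huang} bounds its
time-averaged regret by
\begin{equation}\label{eq:original}
 \frac{N}{2\eta}+\frac{4w_{\max}\sqrt{mNT\ln T}+2.51\,w_{\max}N}{T}.
\end{equation}
The difficulty specific to TS is underestimation. A good arm whose posterior lies
too low is passed over, and its posterior does not improve while it waits. The
usual tool for bounding this wait is a long estimate of Agrawal and
Goyal~\cite{ag}, whose constants are unspecified. We replace it with a short
argument. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:original} for the same algorithm and the same range of
parameters, and remove the term $2.51w_{\max}N$. The proof needs no auxiliary
oracle, confidence radii or high-probability events. It quotes only Hoeffding's
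inequality and the beta--binomial identity, and uses each once.
\item We show that after $n$ observations of a Bernoulli arm with mean $u$, the
expected posterior odds of a sample below $u-x$ are at most $1/((n+1)x^2)$.
The proof treats all values of $n$ and all outcomes together and uses no
binomial tail estimate.
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs and the ideas we take from
them. Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the
algorithm. Section~\ref{sec:results} gives the results, and
Section~\ref{sec:conclusion} concludes. The complete proof of the regret bound is
in Appendix~\ref{sec:appendix}.

\section{Related Works}\label{sec:related}

For the classical bandit, Agrawal and Goyal~\cite{ag} proved an
$O(\sqrt{NT\ln T})$ bound on the total regret of TS with beta priors. They charge
the rounds in which the best arm is passed over to the rounds in which it is
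pulled, at a rate equal to its posterior odds~\cite[Lemma~1]{ag}. Our
Lemma~\ref{lm:under} uses this idea. Their bound on the expected
odds~\cite[Lemma~4]{ag} gives our Lemma~\ref{lm:odds} up to an absolute constant,
and its proof also sums likelihood ratios as a geometric series. That proof,
however, distinguishes two ranges of the sample size, splits the sum into four
parts in the harder range, and relies on Je\v{r}\'abek's estimates of partial
binomial sums. We have not found the log-concavity proof given here, or its
explicit constant, in the literature.

With several pulls per round, problem-dependent bounds for TS were obtained by
Komiyama, Honda and Nakagawa~\cite{khn} under a cardinality constraint, and by
Wang and Chen~\cite{wc} for matroids and general action sets. Comparing single
arms with the $m$-th largest sample already appears in~\cite{khn}. For general
action sets, the regret of TS with beta priors can be exponential in the
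dimension~\cite{zc}. Huang, Hu and Pan~\cite{hhp} recently proved bounds of order
$m\sqrt{NT}\ln T$ and $\sqrt{mNT}\ln T$ for general sleeping semi-bandits. These
concern two algorithms with inflated Gaussian samples and do not imply
\eqref{eq:original}.

For CSMAB-F, we handle the queues by the drift argument of~\cite{neely,li}, as
does~\cite{huang}. The only earlier argument for \eqref{eq:original} that we know
is the one in~\cite{huang}. It introduces a deterministic oracle, splits the
regret into four terms, and proves two tail lemmas for the radius
$\gamma_i(t)=\sqrt{\ln T/h_i(t)}$, where $h_i(t)$ counts the pulls of arm $i$.
Two of its steps are not valid as written. First, the proof of its Lemma~2 bounds
by $T^{-2}$ the probability that a sample exceeds the empirical mean
\emph{minus} $2\gamma_i(t)$. That probability is $1$ when $2\gamma_i(t)\ge1$. The
proof of its Lemma~3 reverses a tail in the same way. Second, the bound on its
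term $B_4$ sums $\gamma_i(t)$ over the oracle's pulls as if each of them
increased $h_i(t)$, although only the algorithm's pulls do so. The second step
skips the underestimation problem described above. We use none of the lemmas
of~\cite{huang}.

\section{Problem Formulation}\label{sec:problem}

We keep the model of~\cite{li,huang}. The arms are $\mathcal N=\{1,\dots,N\}$.
Arm $i$ has a known weight $w_i\in[0,w_{\max}]$ and Bernoulli rewards $X_i(t)$
with unknown mean $u_i\in[0,1]$. In round $t=0,1,\dots$, the agent sees an
availability set $Z(t)\subseteq\mathcal N$ drawn from a fixed distribution. All
rewards and availability sets are independent. The agent pulls a set
$A(t)\subseteq Z(t)$ with $|A(t)|\le m$, observes $X_i(t)$ for $i\in A(t)$, and
earns $\sum_{i\in A(t)}w_iX_i(t)$. We take $m$ to be an integer with
$1\le m\le N$.\footnote{This covers all real $m\in(0,N]$: rounding $m$ down leaves
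the problem unchanged and decreases the bound, and the regret is zero if $m<1$.}
Write
\[
 d_i(t)=\one[i\in A(t)],\qquad h_i(t)=\sum_{\tau<t}d_i(\tau).
\]

Given $\mathbf k\in[0,1]^N$, the fairness constraints are
\begin{equation}\label{eq:fair}
 \liminf_{T\to\infty}\E[h_i(T)]/T\ge k_i\qquad\text{for all }i\in\mathcal N.
\end{equation}
The benchmark is a stationary policy. It chooses $A^*(t)\subseteq Z(t)$ with
$|A^*(t)|\le m$ using only $Z(t)$ and fresh randomness, and has the largest
expected reward subject to
\begin{equation}\label{eq:bench}
 \Pr(i\in A^*(t))\ge k_i\qquad\text{for all }i\in\mathcal N.
\end{equation}
As in~\cite{huang}, we assume that $\mathbf k$ is feasible, meaning that some
policy satisfies \eqref{eq:fair}. The benchmark then exists: under that policy,
any limit point of the time-averaged law of $(Z(t),A(t))$ defines a stationary
policy satisfying \eqref{eq:bench}. Since the rewards of a round are independent
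of the sets chosen in it, the \emph{time-averaged regret} is
\[
 \mathcal R(T)=\frac1T\sum_{t=0}^{T-1}
 \E\Big[\sum_{i\in A^*(t)}w_iu_i-\sum_{i\in A(t)}w_iu_i\Big].
\]

\section{Thompson Sampling for CSMAB-F (TSCSF-B)}\label{sec:alg}

Let $S_{i,n}$ be the number of successes in the first $n$ pulls of arm $i$, and
let $a^+=\max\{a,0\}$. Given $\eta>0$, the algorithm of~\cite{huang} does the
following in round $t$.
\begin{enumerate}
\item It sets the virtual queues to $Q_i(t)=(tk_i-h_i(t))^+$.
\item It draws $\theta_i(t)\sim\mathrm{Beta}(S_{i,n}+1,\,n-S_{i,n}+1)$ with
$n=h_i(t)$, independently for each arm. Samples of unavailable arms are ignored.
\item It forms the \emph{sampled scores}
$\tilde v_i(t)=Q_i(t)/\eta+w_i\theta_i(t)\ge0$ and, breaking ties arbitrarily,
pulls
\begin{equation}\label{eq:rule}
 A(t)\in\operatorname*{argmax}_{A\subseteq Z(t),\,|A|\le m}\ \sum_{i\in A}\tilde v_i(t).
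\end{equation}
\end{enumerate}

\section{Results and Proofs}\label{sec:results}

\subsection{Fairness Satisfaction}

The regret analysis needs one inequality about the queues. The same inequality
gives the fairness guarantee~\cite[Theorem~1]{huang}, so we record that first.

\begin{theorem}\label{thm:fair}
For every finite $\eta>0$ and feasible $\mathbf k$, TSCSF-B satisfies
\eqref{eq:fair}.
\end{theorem}

\begin{proof}
Let $L(t)=\frac12\sum_iQ_i(t)^2$. Since $(a+b)^+\le|a^++b|$ for all real $a,b$,
\[
 Q_i(t+1)^2\le\big(Q_i(t)+k_i-d_i(t)\big)^2
 \le Q_i(t)^2+2Q_i(t)\big(k_i-d_i(t)\big)+1 .
\]
The set $A^*(t)$ is independent of the queues at time $t$, so \eqref{eq:bench}
gives
\begin{equation}\label{eq:drift}
 \E[L(t+1)-L(t)]\le\frac N2+
 \E\Big[\sum_{i\in A^*(t)}Q_i(t)-\sum_{i\in A(t)}Q_i(t)\Big].
\end{equation}
By \eqref{eq:rule}, the last difference is at most $\eta mw_{\max}$. Summing over
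$t$ and using $L(0)=0$, we obtain
$Tk_i-\E[h_i(T)]\le\E[Q_i(T)]\le\sqrt{2\E[L(T)]}\le\sqrt{T(N+2\eta mw_{\max})}$.
Dividing by $T$ proves \eqref{eq:fair}.
\end{proof}

\subsection{Regret Bounds}

\begin{theorem}\label{thm:regret}
For all $T>1$, $\eta>0$, $w_{\max}>0$ and $m\in(0,N]$, TSCSF-B satisfies
\[
 \mathcal R(T)\le\frac{N}{2\eta}+\frac{4w_{\max}\sqrt{mNT\ln T}}{T}.
\]
In particular, its time-averaged regret is at most \eqref{eq:original}.
\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{sec:appendix}. Scale so that $w_{\max}=1$. Call
$Q_i(t)/\eta+w_iu_i$ the true score of arm $i$, and call the $m$-th largest
sampled score the threshold. By \eqref{eq:drift}, the regret is at most
$N/(2\eta)$ plus the average loss in true score. This loss comes from two kinds
of error, which we count at each level $x\in(0,1]$.

An arm may be pulled with a sample more than $x$ above its mean. By Hoeffding's
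inequality, this happens at most $1+(\ln T+1)/x^2$ times per arm in expectation.
A benchmark arm may also be passed over with a true score more than $x$ above the
threshold. By the bound on the posterior odds, this happens at most
$3/x+(\ln T-1)/x^2$ times per arm in expectation, when $T\ge3$. There are never
more than $2mT$ errors in total, and integrating these bounds over $x$ gives the
theorem.
\end{proof}

\begin{remark}
The cardinality constraint enters through the threshold. Once the other samples
are fixed, an arm is pulled whenever its own sampled score exceeds one number.
No step needs several arms to have good samples at the same time.
\end{remark}

Substituting for $\eta$ gives an explicit form of~\cite[Corollary~1]{huang}.

\begin{corollary}
If $T>1$ and $\eta\ge\sqrt{NT/(m\ln T)}$, then
$\mathcal R(T)\le(4w_{\max}+\frac12)\sqrt{mNT\ln T}/T$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:regret} also holds for $\eta=\infty$, with $1/\eta$ read as $0$.
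The queues then drop out of the scores and \eqref{eq:drift} is not needed.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved the regret bound of~\cite{huang}, without its additive term, by counting
two kinds of error at each level and integrating. The delicate part of the
analysis, the wait of an underestimated arm, reduces to the log-concavity of the
beta density. Lemma~\ref{lm:odds} does not refer to the algorithm, so it may also
shorten other problem-independent analyses of TS with beta priors.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Notations and Facts}

Replacing $w_i$ by $w_i/w_{\max}$ and $\eta$ by $\eta w_{\max}$ leaves
\eqref{eq:rule} unchanged and divides both sides of Theorem~\ref{thm:regret} by
$w_{\max}$. We therefore assume $w_{\max}=1$. As usual, we draw an i.i.d.\ reward
sequence for each arm in advance and reveal its $n$-th entry at the $n$-th pull.
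This does not change the law of the process, and it defines
$S_{i,n}\sim\Bin(n,u_i)$ for every $n\ge0$.

For $0\le s\le n$, the distribution $\mathrm{Beta}(s+1,n-s+1)$ has density
\[
 f_{n,s}(z)=(n+1)\binom ns z^s(1-z)^{n-s}.
\]
Let $F_{n,s}$ be its distribution function. For $0<y<1$, let
$\rho_{n,s}(y)=F_{n,s}(y)/(1-F_{n,s}(y))$ be the odds of a sample below $y$.

The \emph{true score} of arm $i$ is $v_i(t)=Q_i(t)/\eta+w_iu_i$. The
\emph{threshold} $\lambda(t)$ is the $m$-th largest of the sampled scores of the
available arms, or $0$ if fewer than $m$ arms are available. For $x\in(0,1]$, the
expected numbers of errors of the two kinds are
\begin{align*}
 J_i(x)&=\sum_{t=0}^{T-1}\Pr\big(i\in A(t),\ \theta_i(t)>u_i+x\big),\\
 K_i(x)&=\sum_{t=0}^{T-1}\Pr\big(i\in A^*(t)\setminus A(t),\ v_i(t)>\lambda(t)+x\big).
\end{align*}

\begin{fact}[Hoeffding's inequality~\cite{hoeffding}]\label{f:hoeffding}
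If $W$ is a sum of $M\ge1$ independent random variables with values in $[0,1]$,
then $\Pr(W\ge\E[W]+a)\le e^{-2a^2/M}$ for all $a\ge0$.
\end{fact}

\begin{fact}[Beta--binomial identity]\label{f:beta}
For $0<y<1$, we have $1-F_{n,s}(y)=\Pr(\Bin(n+1,y)\le s)$. Indeed, $f_{n,s}$ is
the density of the $(s+1)$-th smallest of $n+1$ independent uniform points in
$[0,1]$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:regret}}

We use four lemmas, proved in Section~\ref{sec:lemmas}. The third is needed only
to prove the fourth.

\begin{lemma}\label{lm:decomp}
Let $G(x)=\sum_{i=1}^N\big(J_i(x)+K_i(x)\big)$. Then
$\displaystyle\mathcal R(T)\le\frac N{2\eta}+\frac1T\int_0^1G(x)\,dx$.
\end{lemma}

\begin{lemma}\label{lm:over}
For every arm $i$ and $x\in(0,1]$, we have $J_i(x)\le1+(\ln T+1)/x^2$.
\end{lemma}

\begin{lemma}\label{lm:odds}
Let $0<y<u\le1$, $x=u-y$, $n\ge0$ and $S\sim\Bin(n,u)$. Then
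\[
 \E[\rho_{n,S}(y)]\le\min\Big\{\frac1x,\ \frac1{(n+1)x^2}\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lm:under}
For every arm $i$, $x\in(0,1]$ and $T\ge3$, we have $K_i(x)\le3/x+(\ln T-1)/x^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Put $\varepsilon=\sqrt{N\ln T/(mT)}$. We must show that
$\mathcal R(T)\le N/(2\eta)+4m\varepsilon$. If $\varepsilon\ge1/4$, which is the
case when $T=2$, this follows from $\mathcal R(T)\le m$. Otherwise $T\ge3$, and
so $T^{-1/2}\le\varepsilon<1$.

Since $|A(t)|,|A^*(t)|\le m$, we have $G(x)\le2mT$. Lemmas~\ref{lm:over}
and~\ref{lm:under} give $G(x)\le N(2\ln T/x^2+4/x)$. Using the first bound below
$\varepsilon$ and the second above it,
\[
 \int_0^1G(x)\,dx\le
 \underbrace{2mT\varepsilon+\frac{2N\ln T}{\varepsilon}}_{=\,4mT\varepsilon}
 +\underbrace{4N\ln\frac1\varepsilon-2N\ln T}_{\le\,0}.
\]
Lemma~\ref{lm:decomp} completes the proof.
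\end{proof}

\subsection{Proof of Lemmas}\label{sec:lemmas}

\subsubsection*{Proof of Lemma~\ref{lm:decomp}}

Divide \eqref{eq:drift} by $\eta$, sum over $t<T$, and add $T\mathcal R(T)$ to both
sides. Since $L(T)\ge0=L(0)$,
\begin{equation}\label{eq:scores}
 T\mathcal R(T)\le\frac{NT}{2\eta}+\sum_{t=0}^{T-1}
 \E\Big[\sum_{i\in A^*(t)}v_i(t)-\sum_{i\in A(t)}v_i(t)\Big].
\end{equation}
Fix $t$ and omit it from the notation. By \eqref{eq:rule}, we have
$\tilde v_i\ge\lambda$ for $i\in A$ and $\tilde v_i\le\lambda$ for
$i\in Z\setminus A$. Moreover, $|A|=m$ unless $\lambda=0$. Hence
$\lambda|A^*|\le\lambda|A|$, and
\begin{align*}
 \sum_{i\in A^*}v_i-\sum_{i\in A}v_i
 &\le\sum_{i\in A^*\setminus A}(v_i-\lambda)+\sum_{i\in A\setminus A^*}(\lambda-v_i)\\
 &\le\sum_{i\in A^*\setminus A}(v_i-\lambda)^++\sum_{i\in A}(\theta_i-u_i)^+,
\end{align*}
where the second step uses $\lambda-v_i\le\tilde v_i-v_i=w_i(\theta_i-u_i)$ for
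$i\in A$. Every summand in the last line is at most $1$; in the first sum, this is
because $v_i-\lambda\le v_i-\tilde v_i\le1$. Write each summand as
$a^+=\int_0^1\one[a>x]\,dx$ and substitute into \eqref{eq:scores}. \qed

\subsubsection*{Proof of Lemma~\ref{lm:over}}

Let $y=u_i+x$. We may assume $y<1$, since otherwise $J_i(x)=0$. Fix $n\ge0$, and
let $B\sim\Bin(n,y)$ be independent of $S_{i,n}$. For every round $t$,
\[
 \Pr\big(h_i(t)=n,\ \theta_i(t)>y\big)
 \le\E\big[1-F_{n,S_{i,n}}(y)\big]\le\Pr(B\le S_{i,n})\le e^{-nx^2}.
\]
The second inequality is Fact~\ref{f:beta} with one trial discarded. The third is
trivial for $n=0$. For $n\ge1$, it is Fact~\ref{f:hoeffding} applied to
$S_{i,n}+(n-B)$, which is a sum of $2n$ independent Bernoulli variables and has
mean $n-nx$.

At most one round has both $h_i(t)=n$ and $i\in A(t)$. So the rounds with
$h_i(t)=n$ contribute at most $\min\{1,Te^{-nx^2}\}$ to $J_i(x)$. Summing over $n$
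gives
\[
 J_i(x)\le1+\int_0^\infty\min\{1,Te^{-zx^2}\}\,dz=1+\frac{\ln T+1}{x^2},
\]
as claimed. \qed

\subsubsection*{Proof of Lemma~\ref{lm:odds}}

Both sides are continuous in $u\in(y,1]$, so we may assume $u<1$. Fix $s$ and
write $f=f_{n,s}$ and $F=F_{n,s}$. Since $\ln f$ is concave,
\[
 f(a)f(b)\le f(c)f(a+b-c)\qquad\text{whenever }0<a\le c\le b<1 .
\]
We use this twice. For $0<z\le y$, it gives $f(z)f(u)\le f(y)f(z+x)$. Integrating
over $z$ yields $f(u)F(y)\le f(y)$, and therefore
\begin{equation}\label{eq:num}
 f(u)F(y)\le\min\{f(y),f(u)\}.
\end{equation}
For $y\le z\le u$, it gives $f(z)+f(y+u-z)\ge2\sqrt{f(y)f(u)}$ by the AM--GM
inequality. Integrating over $z$ yields
\begin{equation}\label{eq:den}
 1-F(y)\ge\int_y^uf(z)\,dz\ge x\sqrt{f(y)f(u)}.
\end{equation}

The ratio $f_{n,s}(y)/f_{n,s}(u)$ is geometric in $s$. Thus there is a real number
$s_0$ such that, for all $s$,
\[
 \sqrt{\frac{f_{n,s}(y)}{f_{n,s}(u)}}=q^{\,s-s_0},
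 \qquad\text{where }q=\sqrt{\frac{y(1-u)}{u(1-y)}}\in(0,1).
\]
Dividing \eqref{eq:num} by \eqref{eq:den} now gives
$f_{n,s}(u)\rho_{n,s}(y)\le q^{|s-s_0|}/x$. Since $\Pr(S=s)=f_{n,s}(u)/(n+1)$,
\[
 \E[\rho_{n,S}(y)]\le\frac1{(n+1)x}\sum_{s=0}^nq^{|s-s_0|}.
\]
The sum is at most $n+1$, which proves the first bound. For the second, let
$\delta\in[0,1)$ be the fractional part of $s_0$. Then
\[
 \sum_{s\in\mathbb Z}q^{|s-s_0|}=\frac{q^\delta+q^{1-\delta}}{1-q}
 \le\frac{1+q}{1-q}
 =\frac{\big(\sqrt{u(1-y)}+\sqrt{(1-u)y}\,\big)^2}{u-y}\le\frac1x ,
\]
using first $(1-q^\delta)(1-q^{1-\delta})\ge0$ and then the Cauchy--Schwarz
inequality. \qed

\subsubsection*{Proof of Lemma~\ref{lm:under}}

Let $y=u_i-x$, and let $\mathcal K_t$ be the event in the $t$-th term of
$K_i(x)$. Define $\lambda_{-i}(t)$ in the same way as $\lambda(t)$, but with arm
$i$ removed from $Z(t)$. Then $0\le\lambda_{-i}(t)\le\lambda(t)$. Consider the
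event
\[
 \mathcal E_t=\big\{i\in Z(t),\ \lambda_{-i}(t)<Q_i(t)/\eta+w_iy\big\},
\]
which does not involve $\theta_i(t)$. We claim that
\begin{equation}\label{eq:incl}
 \mathcal K_t\subseteq\mathcal E_t\cap\{\theta_i(t)<y\},\qquad
 \mathcal E_t\cap\{\theta_i(t)\ge y\}\subseteq\{i\in A(t)\}.
\end{equation}
On $\mathcal K_t$, arm $i$ is available but not pulled, so both $\tilde v_i(t)$
and $\lambda_{-i}(t)$ are at most $\lambda(t)<v_i(t)-x\le Q_i(t)/\eta+w_iy$. This
proves the first inclusion. On $\mathcal E_t\cap\{\theta_i(t)\ge y\}$, we have
$\tilde v_i(t)>\lambda_{-i}(t)$. So the sampled score of arm $i$ is positive, and
fewer than $m$ other available arms reach it. By \eqref{eq:rule}, arm $i$ is
pulled, which proves the second inclusion.

If $y\le0$, then \eqref{eq:incl} gives $K_i(x)=0$, so assume $y>0$. Let
$\mathcal G_t$ be generated by the history before round $t$, the set $Z(t)$, and
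the samples $\theta_j(t)$ for $j\ne i$. It determines $\mathcal E_t$, $n=h_i(t)$
and $s=S_{i,n}$. Given $\mathcal G_t$, the sample $\theta_i(t)$ has distribution
function $F_{n,s}$. Hence, by \eqref{eq:incl},
\begin{align*}
 \Pr(\mathcal K_t\mid\mathcal G_t)\le\one[\mathcal E_t]\,F_{n,s}(y)
 &=\rho_{n,s}(y)\,\one[\mathcal E_t]\,\big(1-F_{n,s}(y)\big)\\
 &\le\E\big[\rho_{n,s}(y)\,d_i(t)\mid\mathcal G_t\big].
\end{align*}
Take expectations and sum over $t<T$. Each value of $h_i(t)$ occurs in at most one
round with $d_i(t)=1$, so
\[
 K_i(x)\le\sum_{n=0}^{T-1}\E\big[\rho_{n,S_{i,n}}(y)\big]
 \le\frac3x+\frac1{x^2}\sum_{n=3}^{T-1}\frac1{n+1}
 \le\frac3x+\frac{\ln(T/3)}{x^2}.
\]
Here we used the first bound of Lemma~\ref{lm:odds} for $n\le2$ and the second for
$n\ge3$. Since $\ln3>1$, the lemma follows. \qed

\end{document}
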